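# Bias In, Bias Out Under Rational Screening: Exact Conditions for Residual Unfairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kallus and Zhou (2018) proved that a classifier adjusted for equal opportunity on censored data can still disadvantage the group that the censoring harmed. Their guarantee for all thresholds requires censoring to move the two groups' scores in opposite directions. This excludes every past policy that preferred higher scores in both groups. We give necessary and sufficient conditions that cover such policies, and a closed form for the worst disparity that a pool of screeners can produce. We then let screeners use unrecorded information and learn the score from the censored data. Greater prejudice is passed on, for every covariate distribution and every threshold, exactly when the screeners' beliefs are hazard-ordered. An unconstrained learner is known to reverse prejudice in this model, so it is the fairness constraint that restores it. For noisy records, we obtain sharp two-sided bounds on the residual disparity. We also show that optimal equalized odds leaves strictly more inequity than equal opportunity at the same training rate.

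## 1. Introduction

Fairness constraints are enforced on the data at hand, and those data often describe only the people whom an earlier decision let through. Kallus and Zhou (2018) called the disparity that remains in the full population *residual unfairness*. They proved that it falls on group $b$ at every threshold if censoring lowers the scores of qualified members of group $a$ and raises those of group $b$.

As they point out, a decision maker who acts sensibly on the score violates this hypothesis. Consider three common cases:

1. A lender prefers good credit histories in both groups but sets a higher bar for one.
2. Applications are divided among officers who differ in leniency and in prejudice.
3. An interviewer acts on impressions that are never recorded.

In each case scores typically rise in both groups. The weaker conditions of Kallus and Zhou allow this, but cover only an interval of thresholds. In the third case, Rambachan and Roth (2020) even showed that an unconstrained learner *favors* the victims of prejudice. We determine when a fairness-adjusted learner inherits prejudice in these settings, and by how much.

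- For arbitrary groups and any logging policy that is monotone in the score, we characterize when bias comes out at every threshold and when it is amplified (Theorem 2). We also find the exact extremes of the disparity over all ways of assigning cases to screeners (Theorem 3).
- Our main result covers private information and a score learned from the censored data. It gives a necessary and sufficient condition for "bias in, bias out" that involves only what the screeners know (Theorem 4).
- For noisy records, we prove "bias in, bias out" for optimal equalized odds classifiers, in both error rates (Theorem 6).
- We solve the Gaussian selection model with dissimilar groups, where we bound the average bias out from below by an explicit fraction of the bias in (Theorem 7).

## 2. Problem Setting

An individual has covariates $X$, a group $A\in\{a,b\}$ and a label $Y\in\{0,1\}$, with $Y=1$ favorable. The logging policy $Z\in\{0,1\}$ decides who enters the training data. The target is the whole population.

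Write $\mathbb P_g$ for the law given $A=g,Y=1$, and let
$$\pi_g=\mathbb P_g(Z=1)>0 .$$
This is the true positive rate (TPR) of the logging policy, so $\pi_a-\pi_b$ measures the bias going in.

Given a score $\hat R=\hat R(X,A)$, a member of group $g$ with score $r$ has *rank*
$$W=\mathbb P_g(\hat R>r)+\xi\,\mathbb P_g(\hat R=r),$$
where an independent uniform $\xi$ breaks ties. Under $\mathbb P_g$ the rank is uniform on $(0,1)$, and small ranks are best. The threshold rule $\mathbb I[W\le t]$ has target TPR $t$ and training TPR
$$H_g(t)=\frac1{\pi_g}\int_0^t s_g(w)\,dw,\qquad s_g(w)=\mathbb P_g(Z=1\mid W=w).$$
We set $H_g(t)=1$ for $t>1$. We assume that $H_g(t)=\rho$ has a unique solution $t_g(\rho)$ for each *rate* $\rho\in(0,1)$. This is automatic when $s_g$ is positive or monotone, as in all our theorems.

The derived equal opportunity classifier at rate $\rho$ (Hardt et al., 2016) is $\mathbb I[W\le t_A(\rho)]$. Its *inequity*, the target TPR of $a$ minus that of $b$, is
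$$\epsilon(\rho)=t_a(\rho)-t_b(\rho).$$
Since $t_g$ is the quantile function of $H_g$, for every $\gamma>0$,
$$t_b\le\gamma\,t_a\ \text{ at every rate}\iff H_b(\gamma x)\ge H_a(x)\ \text{ for all }x\ge0. \tag{1}$$

Equalized odds also requires equal training false positive rates (FPRs), and generally needs randomized thresholds. We call a classifier *monotone* if it has the form $\mathbb I[W\le\tau_A]$, with thresholds $\tau_g\in[0,1]$ drawn independently of the individual.

We describe $Z=1$ as an approval. When it is a sanction such as a police stop, Theorems 2–4 apply after ranking the riskiest first and reading "false negative rate" for TPR.

## 3. Related Work

**Fairness and Censored Data.** In our notation, the strong disparate benefit of the doubt of Kallus and Zhou (2018, Props. 2–3) is
$$H_a(t)\le t\le H_b(t)\quad\text{for all }t\in[0,1], \tag{2}$$
and they show that it implies $\epsilon\ge0$. Their Props. 4–5 treat intervals of thresholds on which the two groups' gaps between training and target error rates are separated.

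The other closest work is Rambachan and Roth (2020), whose model we use in Sec. 4.2. They explicitly leave fairness-constrained learners outside their analysis. They use an increasing hazard rate as a sufficient condition for bias reversal to survive noisy decisions.

Lakkaraju et al. (2017) use differences among screeners to evaluate predictions, and Kannan et al. (2019) study a Gaussian two-stage pipeline. Goel et al. (2021) ask which quantities can be recovered from censored data. Chen et al. (2022) and Valdrighi et al. (2026) bound disparities from above, under distribution shift and selective labels respectively. Blum and Stangl (2020) show that equal opportunity can repair corruption that depends only on group and label. We know of no earlier necessary and sufficient condition on the screening process for the direction of residual unfairness.

**Stochastic Orders.** We use the hazard rate, Lorenz and harmonic mean residual life orders. Their links to equilibrium distributions are classical (Shaked and Shanthikumar, 2007), and Theorem 2 follows from them once $H_g$ is recognized as such a distribution. Theorem 3 is analogous to the characterization of inequality-reducing taxes by Fellman (1976) and Jakobsson (1976). Smith et al. (2021) connect log-concave log-likelihood ratios to monotone posteriors, a connection also present in Corollary 5. Our comparison of ROC curves through quantiles is in the spirit of Lehmann (1988).

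## 4. Residual Unfairness Under Rational Screening

**An Illustrative Example: Two Loan Officers.** Among creditworthy applicants, a strict officer approves the top 20% of group $a$ and the top 2% of group $b$. If she handles every case, the classifier adjusted to $\rho=1/2$ has target TPRs $0.10$ and $0.01$. Her prejudice is inherited, although (2) fails.

Now give a random tenth of the cases to a lenient officer, who approves all of group $a$ and the top 90% of group $b$. Then $\pi_a=0.28$ and $\pi_b=0.108$. At $\rho=1/2$ we get $t_a=0.14$, while $0.018+0.1\,t_b=0.054$ gives $t_b=0.36$. Both officers are harsher on group $b$, yet the classifier strongly favors it. Prejudice alone therefore does not determine the sign.

### 4.1. Disparate Leniency

We first identify what condition (2) characterizes. All proofs are in Appendix A.

**Proposition 1.** *We have $\epsilon\ge0$ at every rate if and only if $H_a\le H_b$. Condition (2) holds if and only if every monotone classifier with equal training TPRs has nonnegative inequity.*

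Thus (2) is the special case in which the diagonal separates $H_a$ from $H_b$. It is restrictive because it also covers classifiers that ignore the score in one group.

**Definition 1** (Rational logging)**.** The logging policy is *rational* if $s_a$ and $s_b$ are nonincreasing. Its *leniency* toward group $g$ is a random variable $Q_g\in[0,1]$ with $\mathbb P(Q_g>w)=s_g(w)$ for almost every $w\in(0,1)$.

A rational policy acts like a randomly chosen screener who approves the top fraction $Q_g$ of qualified applicants. In particular, $\mathbb EQ_g=\pi_g$. Since $H_a$ is then concave, (2) can hold only if $s_a$ is constant. The next result has no such restriction.

**Theorem 2** (Disparate leniency)**.** *Suppose the logging policy is rational.*

*(a) For $\gamma>0$, we have $t_b\le\gamma t_a$ at every rate if and only if*
$$\frac{\mathbb E(Q_b-\gamma x)_+}{\pi_b}\le\frac{\mathbb E(Q_a-x)_+}{\pi_a}\quad\text{for all }x\ge0. \tag{3}$$
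*In particular, $\epsilon\ge0$ at every rate if and only if (3) holds with $\gamma=1$.*

*(b) We have $t_b/t_a\le\pi_b/\pi_a$ at every rate if and only if $Q_a/\pi_a$ is a mean-preserving spread of $Q_b/\pi_b$. The same holds with the groups exchanged.*

*(c) The average inequity is*
$$\int_0^1\epsilon(\rho)\,d\rho=\frac{\pi_a-\pi_b}{2}+\frac{\operatorname{Var}Q_a}{2\pi_a}-\frac{\operatorname{Var}Q_b}{2\pi_b}.$$

With $\gamma=1$, (3) is the harmonic mean residual life order. Part (b) is the Lorenz order. By (c), the average bias out is half the bias in, plus a correction for how inconsistently each group was screened.

We next ask what can be guaranteed from the screeners alone, without knowing their caseloads. Let the score be continuously distributed. A screener of type $(\alpha,\beta)\in(0,1]^2$ approves group $a$ when $W\le\alpha$ and group $b$ when $W\le\beta$. A *caseload* is a distribution over types, from which each case independently draws its screener.

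**Theorem 3** (Exact extremes over caseloads)**.** *For every nonempty Borel set $\mathcal S$ of types, the supremum of $t_b(\rho)/t_a(\rho)$ over all rates and all caseloads on $\mathcal S$ equals*
$$\Gamma=\sup\left\{\frac\beta\alpha+\frac{\alpha'}{\alpha}\left(\frac{\beta'}{\alpha'}-\frac\beta\alpha\right):\ (\alpha,\beta),(\alpha',\beta')\in\mathcal S,\ \alpha\le\alpha'\right\}.$$
*Hence $\epsilon\ge0$ for every caseload and every rate if and only if $\Gamma\le1$.*

Exchanging the groups gives the infimum of the ratio. However many screeners there are, only pairs need checking. In the loan example, $\Gamma=4.1$.

The formula shows that slight prejudice can have an unbounded effect in either direction. Fix a small $\delta>0$ and let $\alpha\to0$. The types $(\alpha,(1-\delta)\alpha)$ and $(1,1)$ give $\sup t_b/t_a=1-\delta+\delta/\alpha$. The types $(\alpha,\alpha)$ and $(1,1-\delta)$ give $\sup t_a/t_b=1+\delta/\alpha$. In neither case does any screener reduce group $b$'s TPR by more than a fraction $\delta$.

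### 4.2. Private Information and Learned Scores

So far the score was given. We now let prejudice affect the score as well. Following Becker (1957) and Rambachan and Roth (2020), the screener sees $X$ and an unrecorded $U$, and acts on the finite log-odds
$$V=\log\frac{\mathbb P(Y=1\mid X,U,A)}{\mathbb P(Y=0\mid X,U,A)},\qquad Z=\mathbb I[V>c_A].$$
Prejudice against $b$ raises $c_b$. Labels are not missing at random.

Fix a group $g$ with cutoff $c$. The learner uses the training Bayes score
$$\hat R_c(x)=\mathbb P(Y=1\mid X=x,A=g,V>c).$$
By the Neyman–Pearson lemma, a learner that minimizes training error subject to equal opportunity thresholds this score. Let $t(\rho;c)$ be the resulting target TPR at rate $\rho$, with ties broken at random. Both the threshold and the ranking of individuals may change with $c$.

We call the conditional law of $(U,Y)$ given $X$ in the group its *information structure*. It determines
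$$S_x(c)=\mathbb P_g(V>c\mid X=x),$$
which we assume is continuous and positive on $\mathbb R$ for each $x$. The covariate space is arbitrary.

**Definition 2** (Hazard ordering)**.** The information structure is *hazard-ordered* if, for all $x,x'$, the ratio $S_x/S_{x'}$ is either identically one, or monotone and not constant on any half-line $[c,\infty)$.

A monotone ratio is the usual hazard rate order. It says that whenever the bar is raised, the same one of the two profiles loses at least as large a share of its approvals as the other. The half-line clause prevents different profiles from becoming tied in the learned score.

**Theorem 4** (Bias in, bias out)**.** *The following are equivalent.*

*(i) The information structure is hazard-ordered.*

*(ii) For every distribution of $X$ and every rate $\rho$, the target TPR $t(\rho;c)$ is nonincreasing in $c$.*

*If (i) fails, then (ii) fails for a distribution on two points. If every nonconstant ratio $S_x/S_{x'}$ is strictly monotone and the score is not almost surely constant, then $t(\rho;c)$ is strictly decreasing in $c$.*

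If group $b$'s structure is hazard-ordered, then $\epsilon(\rho)$ is nondecreasing in $c_b$ at every rate, however much the groups differ. If the groups also have the same law of $(X,U,Y)$, then $c_b>c_a$ gives $\epsilon\ge0$ at every rate, with strict inequality in the strict case. This is the conclusion of Kallus and Zhou for a screener who treats both groups rationally. No weaker condition on the information structure suffices.

For these same identical groups, Rambachan and Roth (2020) show that $\hat R_{c_b}\ge\hat R_{c_a}$, so an unconstrained common threshold favors $b$. Under hazard ordering, imposing equal opportunity moves the disadvantage back onto the group that suffered the prejudice.

The condition is simple when $U$ and $X$ are independent given $(Y,A)$. Then $V=L(X)+D$, where $L$ is the log-odds given $X$ and $D$ is the log-likelihood ratio of $U$.

**Corollary 5.** *Suppose this conditional independence holds and $L$ takes every real value. Then (ii) holds if and only if $u\mapsto\log\mathbb P_g(D>u)$ is concave and not affine on any half-line $[u_0,\infty)$.*

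A private signal that is Gaussian given $Y$, with different means and a common variance, satisfies the strict condition on the ratios.

## 5. Equalized Odds and the Size of the Residual

When (2) fails, Proposition 1 shows that some monotone classifier with equal training TPRs favors $b$. To treat equalized odds, we therefore have to find out which group the *optimal* classifier randomizes.

In this section $V$ is the screener's log-likelihood ratio, that is, the log-odds minus the group's prior log-odds. As before, $Z=\mathbb I[V>c_A]$ and the learner uses the training Bayes score. A higher cutoff for $b$ can now reflect taste or a lower base rate. Base rates and group sizes are arbitrary.

**Assumption 1** (Noisy records)**.** In both groups, $V$ has density $f_1$ given $Y=1$ and density $f_0(v)=e^{-v}f_1(v)$ given $Y=0$. The density $f_1$ is positive and continuous, with strictly increasing hazard rate. The record is $X=V+N$, where $N$ is independent of $(V,Y,A)$ and has a positive, strictly log-concave density on $\mathbb R$.

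**Theorem 6** (Residual unfairness under equalized odds)**.** *Suppose Assumption 1 holds and $\pi_b<\pi_a$.*

*(a) At every rate,*
$$\frac{\pi_b}{\pi_a}<\frac{t_b(\rho)}{t_a(\rho)}<1.$$
*When $V$ given $Y$ and $N$ are Gaussian, the two bounds are the limits as $\rho\to0$ and $\rho\to1$.*

*(b) The training ROC curve of $b$ lies strictly below that of $a$, except at the endpoints.*

*(c) Let $\hat Y$ minimize training loss, with positive costs for both errors, among monotone classifiers that satisfy equalized odds in training. Suppose its training TPR is $\rho\in(0,1)$. Then its inequity strictly exceeds $\epsilon(\rho)$, which is positive. Its target FPR is also strictly higher in group $a$ than in group $b$.*

Harsher screening makes group $b$ look harder to predict. To equalize both error rates, the learner randomizes its decisions for group $a$. Randomization helps low scorers, who are more common in the target than in training. Group $a$ thus gains a second time, and is approved more often among both the qualified and the unqualified.

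## 6. Case Study: The Gaussian Selection Model

We finally consider dissimilar groups in the bivariate normal selection model (Heckman, 1979). Suppose that under $\mathbb P_g$, after strictly increasing transformations, the score $\hat R$ and the screener's index $V$ are standard bivariate normal with correlation $r_g\in(0,1)$. Let $Z=\mathbb I[V>c_A]$. The transformations may differ between groups, and nothing is assumed about the negatives.

**Theorem 7** (Gaussian screening)**.** *We have $\epsilon\ge0$ at every rate if and only if $\pi_b\le\pi_a$ and $r_b\ge r_a$. In that case,*
$$\int_0^1\epsilon(\rho)\,d\rho\ \ge\ \frac{r_b}{2\sqrt{2-r_b^2}}\,(\pi_a-\pi_b).$$

Condition (2) fails at every parameter value of this model. At $r_b=0.8$, the bound says that on average more than a third of the historical gap survives the adjustment. As $r_b\to1$ the constant tends to $1/2$, which by Theorem 2(c) is exact for a single screener who thresholds the score.

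The theorem also shows that a logging policy with $\pi_a=\pi_b$, which itself satisfies equal opportunity, creates residual unfairness whenever $r_a\ne r_b$. The harm falls on the group whose screening followed the score more closely.

## 7. Conclusion

We characterized when fairness adjustment inherits the prejudice of a screener who otherwise acts sensibly. With a given score, the answer depends on how leniency is distributed. With private information and a learned score, it depends on a hazard ordering of the screener's beliefs.

Our results concern population quantities, and their hypotheses generally cannot be checked from censored data alone. For equalized odds our condition is only sufficient, and it requires common class-conditional laws. An exact condition for that criterion remains open.

## A. Omitted Proofs

We use Chebyshev's covariance identity repeatedly. If $X'$ is an independent copy of $X$ and $\omega>0$, then
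$$\frac{\mathbb E[q(X)\omega(X)]}{\mathbb E\,\omega(X)}-\mathbb E\,q(X)=\frac{\mathbb E\big[(q(X)-q(X'))(\omega(X)-\omega(X'))\big]}{2\,\mathbb E\,\omega(X)}. \tag{4}$$

### Proof of Proposition 1

The first claim is (1) with $\gamma=1$.

A monotone classifier has target TPR $\mathbb E\tau_g$ and training TPR $\mathbb EH_g(\tau_g)$. Under (2), equal training TPRs give
$$\mathbb E\tau_a\ge\mathbb EH_a(\tau_a)=\mathbb EH_b(\tau_b)\ge\mathbb E\tau_b .$$

Conversely, take $\tau_a=t$ and $\tau_b\sim\text{Bernoulli}(H_a(t))$. The training TPRs agree and the inequity is $t-H_a(t)$. The same construction with the groups exchanged has inequity $H_b(t)-t$. Both are nonnegative for all $t$ only if (2) holds. ∎

### Proof of Theorem 2

Since $\int_0^xs_g=\mathbb E\min(x,Q_g)$ for $x\le1$, we have
$$1-H_g(x)=\frac{\mathbb E(Q_g-x)_+}{\pi_g}\quad\text{for all }x\ge0 .$$
Part (a) now follows from (1).

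For (b), put $\gamma=\pi_b/\pi_a$ and $x=\pi_ay$ in (3). It becomes
$$\mathbb E(Q_b/\pi_b-y)_+\le\mathbb E(Q_a/\pi_a-y)_+\quad\text{for all }y\ge0.$$
Both variables are nonnegative with mean one, so this is the convex order.

For (c),
$$\int_0^1t_g(\rho)\,d\rho=\int_0^\infty(1-H_g(x))\,dx=\frac{\mathbb EQ_g^2}{2\pi_g}=\frac{\pi_g}2+\frac{\operatorname{Var}Q_g}{2\pi_g}.\qquad∎$$

### Proof of Theorem 3

Every caseload gives a rational policy, and $(Q_a,Q_b)$ is the type of a random screener. For two types with $\alpha\le\alpha'$, the expression defining $\Gamma$ is at most $\gamma$ exactly when
$$\beta'\le\gamma\alpha+\frac\beta\alpha(\alpha'-\alpha). \tag{5}$$

*The supremum is at least $\Gamma$.* Suppose $t_b\le\gamma t_a$ for all caseloads and rates. Give the two types weights $1-p$ and $p$, and apply (3) at $x=\alpha$. This yields
$$\frac{p(\beta'-\gamma\alpha)}{(1-p)\beta+p\beta'}\le\frac{p(\alpha'-\alpha)}{(1-p)\alpha+p\alpha'} .$$
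Dividing by $p$ and letting $p\to0$ gives (5). Hence $\gamma\ge\Gamma$.

*The supremum is at most $\Gamma$.* Assume $\Gamma<\infty$. Take two types with $\alpha\le\alpha'$, and put $\tilde\beta=\beta/\Gamma$, $\tilde\beta'=\beta'/\Gamma$ and $k=\tilde\beta/\alpha$. Pairing a type with itself in the definition of $\Gamma$ shows that $\Gamma>0$ and $k\le1$. Define
$$K(x)=(\alpha-x)_+\tilde\beta'+(\alpha'-x)_+\tilde\beta-(\tilde\beta-x)_+\alpha'-(\tilde\beta'-x)_+\alpha .$$
We claim that $K\ge0$ on $[0,\infty)$.

For $x\ge\alpha$, the first and third terms vanish. By (5) with $\gamma=\Gamma$, and since $k\le1$,
$$\tilde\beta'-x\le(\alpha-x)+k(\alpha'-\alpha)\le k(\alpha'-x).$$
Therefore $K(x)=\alpha\,[k(\alpha'-x)_+-(\tilde\beta'-x)_+]\ge0$.

On $[0,\alpha]$, the first two terms are affine, so $K$ is concave. Since $K(0)=0$ and $K(\alpha)\ge0$, the claim follows.

The formula for $K$ is symmetric in the two types. Averaging it over two independent draws from any caseload gives
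$$\frac{\pi_b}{\Gamma}\,\mathbb E(Q_a-x)_+\ge\pi_a\,\mathbb E(Q_b/\Gamma-x)_+ .$$
This is (3) with $\gamma=\Gamma$. ∎

### Proof of Theorem 4

Write $H(t;c)$ for the training TPR curve at cutoff $c$. By (1), statement (ii) says that $H(t;c)$ is nondecreasing in $c$ for every $t$ and every distribution of $X$.

*Step 1: the learned score.* Put
$$J_x(c)=\int_c^\infty e^{-v}S_x(v)\,dv,\qquad m_x(c)=\frac{J_x(c)}{S_x(c)} .$$
Because $V$ is the posterior log-odds, the training odds against $Y=1$ at $x$ are $\mathbb E_g[e^{-V}\mid X=x,V>c]$. Integration by parts gives
$$1/\hat R_c(x)=1+e^{-c}-m_x(c).$$
So the learned score ranks profiles in the same order as $m_x(c)$.

Also $(\log J_x)'(c)=-e^{-c}/m_x(c)$. If $m_x=m_{x'}$ on an interval, then $J_x/J_{x'}$ is constant there and equals $S_x/S_{x'}$. Thus
$$m_x=m_{x'}\text{ on an interval}\ \Longrightarrow\ S_x/S_{x'}\text{ is constant on it.} \tag{6}$$

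*Step 2: (i) implies (ii).* Write $x\succ x'$ if $S_x/S_{x'}$ is nondecreasing and not identically one. By (i), every pair satisfies exactly one of $x\succ x'$, $x'\succ x$ and $S_x=S_{x'}$.

If $x\succ x'$, then for every $c$,
$$\frac{S_x(v)}{S_x(c)}\ge\frac{S_{x'}(v)}{S_{x'}(c)}\qquad(v\ge c).$$
By the half-line clause, the inequality is strict for all large $v$. Hence $m_x(c)>m_{x'}(c)$. The ranking and its ties therefore do not depend on $c$, and neither does $q(x)=\mathbb P_g(W\le t\mid X=x)$.

Let $c<c'$ and $\omega(x)=S_x(c')/S_x(c)$. The law of $X$ among training positives at cutoff $c'$ is the law at cutoff $c$ reweighted by $\omega$. If $x\succ x'$, then $q(x)\ge q(x')$ and $\omega(x)\ge\omega(x')$. If $S_x=S_{x'}$, both are equalities. So (4) gives $H(t;c')\ge H(t;c)$.

For the strict claim, fix $t\in(0,1)$. The function $q$ has mean $t$ under $\mathbb P_g$, and lies in $(0,1)$ for at most one value of the score. So $q$ is not almost surely constant unless the score is. The same is true under the training law, since $S_x(c)>0$. Moreover, $q(x)>q(x')$ forces $x\succ x'$, and strict monotonicity then gives $\omega(x)>\omega(x')$. By (4), $H(t;c')>H(t;c)$ for all $t\in(0,1)$, so $t(\rho;c')<t(\rho;c)$.

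*Step 3: (ii) for two-point distributions implies (i).* Fix $x,x'$ and let $\ell=S_x/S_{x'}$. This function is continuous and tends to $1$ at $-\infty$.

For any $p\in(0,1)$ we can choose the law of $X$ so that positives have mass $p$ on $x$ and $1-p$ on $x'$. The slope of $H(\cdot\,;c)$ at zero is then
$$\frac{\ell(c)}{p\ell(c)+1-p},\qquad\frac1{p\ell(c)+1-p},\qquad\text{or}\qquad1,$$
according as $m_x(c)$ is greater than, less than or equal to $m_{x'}(c)$. By (ii), this slope is nondecreasing in $c$. So are its limits as $p\to0$ and $p\to1$, namely
$$B_+(c)=\begin{cases}\ell(c)&m_x(c)>m_{x'}(c),\\1&\text{otherwise,}\end{cases}\qquad B_-(c)=\begin{cases}1/\ell(c)&m_x(c)<m_{x'}(c),\\1&\text{otherwise.}\end{cases}$$

Both functions tend to $1$ at $-\infty$, so both are at least $1$. At each $c$, at least one of them equals $1$. By monotonicity, one of them is identically $1$. Exchanging $x$ and $x'$ if needed, assume $B_-\equiv1$. Then $\ell(c)=B_+(c)$ wherever $m_x(c)\ne m_{x'}(c)$.

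We claim that $\ell=B_+$ everywhere. Suppose they differ at $c_0$. Then $m_x(c_0)=m_{x'}(c_0)$, so $B_+(c_0)=1$ and $\ell(c_0)\ne1$. It follows that $B_+=1$ on $(-\infty,c_0]$. Let $(c_1,c_0]$, with $c_1\ge-\infty$, be the maximal interval ending at $c_0$ on which $\ell\ne1$. There $\ell\ne B_+$, so $m_x=m_{x'}$, and $\ell$ is constant by (6). But $\ell(c)\to1$ as $c\downarrow c_1$, a contradiction.

Hence $\ell$ is nondecreasing. If it is constant on some $[c,\infty)$, then $m_x(c)=m_{x'}(c)$, so $\ell(c)=B_+(c)=1$ and $\ell\equiv1$. This proves (i).

For a sanction, apply the argument to $-V$ and rank the riskiest first. Only Step 1 changes: the weight $e^{-v}$ becomes $e^{v}$, and the odds against $Y=1$ become $e^c+m_x(c)$. These odds are finite, so $J_x$ is finite. ∎

### Proof of Corollary 5

Let $M(u)=\mathbb P_g(D>u)$, so that $S_x(c)=M(c-L(x))$. Up to translation and inversion, the ratios for $L(x)\ne L(x')$ are $M(c-d)/M(c)$ with $d>0$.

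Each such ratio is at least $1$ and tends to $1$ at $-\infty$. It is not identically $1$, since $M$ is not periodic. So it is monotone only if it is nondecreasing. As $M$ is continuous, all these ratios are nondecreasing exactly when $\log M$ is concave. Finally, a concave function has eventually constant increments over a fixed length exactly when it is eventually affine. Apply Theorem 4. ∎

### Proof of Theorem 6

Let $\bar F_y$ and $\lambda_y=f_y/\bar F_y$ be the survival function and hazard rate of $V$ given $Y=y$. Let $n$ be the density of $N$, which is bounded and continuous. Write $\mathbb E_{y,x,c}$ for expectation over $V$ given $Y=y$, $X=x$ and $V>c$. Its density is proportional to $f_y(v)n(x-v)$ on $(c,\infty)$. Since $\pi_g=\bar F_1(c_g)$, we have $c_b>c_a$.

*Step 1: the score increases with the record.* For $x'>x$, strict log-concavity makes $n(x'-v)/n(x-v)$ strictly increasing in $v$. By (4), this has two consequences.

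First, $\mathbb P(V>c\mid X=x,Y=y)$ is strictly increasing in $x$.

Second, $\mathbb E_{1,x,c}[e^{-V}]$ is strictly decreasing in $x$. This quantity is proportional to the training density of $X$ among negatives divided by that among positives. So thresholds on the learned score are thresholds on $X$, and each training ROC curve is strictly concave.

*Step 2: how thresholds move with the cutoff.* Define
$$G_y(x,c)=\mathbb P(X>x\mid Y=y,V>c)=\frac1{\bar F_y(c)}\int_c^\infty f_y(v)\,\mathbb P(N>x-v)\,dv .$$
This function is continuously differentiable. Differentiating, and integrating by parts in the second line, gives
$$-\partial_xG_y=\frac1{\bar F_y(c)}\int_c^\infty f_y(v)n(x-v)\,dv>0,$$
$$\partial_cG_y=\lambda_y(c)\big[G_y-\mathbb P(N>x-c)\big]=\frac{\lambda_y(c)}{\bar F_y(c)}\int_c^\infty\bar F_y(v)n(x-v)\,dv .$$
A threshold $\theta(c)$ that holds $G_y$ at a fixed value in $(0,1)$ therefore satisfies $\theta'(c)=u_y(\theta(c),c)$, where
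$$u_y(x,c)=\frac{\partial_cG_y}{-\partial_xG_y}=\mathbb E_{y,x,c}\!\left[\frac{\lambda_y(c)}{\lambda_y(V)}\right]>0. \tag{7}$$

*Step 3: part (a).* Hold $G_1(\theta(c),c)=\rho$. The target TPR is
$$t=\mathbb P(X>\theta\mid Y=1)=\int_{\mathbb R}\bar F_1(v)n(\theta-v)\,dv .$$
Its derivative in $\theta$ is $-\int_{\mathbb R}f_1(v)n(\theta-v)\,dv$. With (7), this gives
$$-\frac{d}{dc}\log t=\lambda_1(c)\,\frac{\mathbb E_{1,\theta,c}[1/\lambda_1(V)]}{\mathbb E_{1,\theta,-\infty}[1/\lambda_1(V)]}.$$
The fraction lies in $(0,1)$ because $1/\lambda_1$ is strictly decreasing. Also $\lambda_1=-(\log\bar F_1)'$. Integrating from $c_a$ to $c_b$ yields
$$0<\log(t_a/t_b)<\log(\pi_a/\pi_b).$$

As $\rho\to1$, both target TPRs tend to $1$, since $s_g>0$. In the Gaussian case $s_g(0+)=1$, so $t_g(\rho)/\rho\to\pi_g$ as $\rho\to0$.

*Step 4: part (b).* From $f_0(v)=e^{-v}f_1(v)$ and integration by parts,
$$\frac{\lambda_1(v)}{\lambda_0(v)}=\frac{e^v\bar F_0(v)}{\bar F_1(v)}=1-\int_0^\infty e^{-z}\,\frac{\bar F_1(v+z)}{\bar F_1(v)}\,dz .$$
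This is increasing in $v$ because $\lambda_1$ is. Hence $\lambda_1(c)/\lambda_1(v)\le\lambda_0(c)/\lambda_0(v)$ for $v>c$.

The law defining $\mathbb E_{0,x,c}$ is that of $\mathbb E_{1,x,c}$ reweighted by $e^{-v}$. Both $e^{-v}$ and $\lambda_1(c)/\lambda_1(v)$ are strictly decreasing. So (4) gives
$$u_1(x,c)<\mathbb E_{0,x,c}\!\left[\frac{\lambda_1(c)}{\lambda_1(V)}\right]\le u_0(x,c).$$
Now let $\theta(c)$ hold the training FPR $G_0$ fixed. Then
$$\frac d{dc}G_1(\theta(c),c)=(-\partial_xG_1)(u_1-u_0)<0,$$
which proves (b).

*Step 5: part (c).* Let $\Psi_g$ be the training ROC curve of group $g$. Monotone rules attain exactly the pairs of FPR $\eta$ and TPR $\rho$ with $\eta\le\rho\le\Psi_g(\eta)$. By (b), the pairs attainable in both groups are those attainable in $b$. The loss is strictly decreasing in $\rho$ at fixed $\eta$, so an optimum with $\rho\in(0,1)$ has $\eta\in(0,1)$ and
$$\rho=\Psi_b(\eta)<\Psi_a(\eta).$$
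By strict concavity of $\Psi_b$ and Jensen's inequality, $\tau_b$ is almost surely the constant $t_b(\rho)$. The threshold $\tau_a$ is not almost surely constant, since the point is off $\Psi_a$.

By Step 1, $s_a$ is strictly decreasing, so $H_a$ is strictly concave on $[0,1]$. Therefore
$$\rho=\mathbb EH_a(\tau_a)<H_a(\mathbb E\tau_a),$$
and $\mathbb E\tau_a>t_a(\rho)$. The inequity $\mathbb E\tau_a-t_b(\rho)$ thus exceeds $\epsilon(\rho)$, which is positive by (a).

For the FPRs, note that $u_0>0$. So the single threshold on $X$ with training FPR $\eta$ is strictly higher for $b$ than for $a$, and has strictly smaller target FPR. By Step 1 with $y=0$, training FPR is a strictly concave function of target FPR. The same use of Jensen's inequality shows that randomization raises the target FPR of $a$ further. ∎

### Proof of Theorem 7

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Write $\hat R=rV+\sqrt{1-r^2}\,N$, with $N$ standard normal and independent of $V$. Then $W=\Phi(-\hat R)$, $\pi=\Phi(-c)$ and
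$$H(t)=\mathbb P\big(\hat R\ge-\Phi^{-1}(t)\mid V>c\big).$$

*Sufficiency.* The function $H$ is nondecreasing in $c$, since $V$ given $V>c$ increases stochastically with $c$. It is nondecreasing in $r$ by the inequality of Slepian (1962): upper orthant probabilities of a standard bivariate normal are nondecreasing in the correlation. Writing $t(\rho;\pi,r)$ for the inverse of $H$, we get
$$t(\rho;\pi_a,r_a)\ge t(\rho;\pi_a,r_b)\ge t(\rho;\pi_b,r_b). \tag{8}$$

*Necessity.* Suppose $H_a\le H_b$. The inclusion probability at score $z$ is
$$\Phi\!\left(\frac{r_gz-c_g}{\sqrt{1-r_g^2}}\right).$$
It tends to $1$ as $z\to\infty$. So $H_g'(0+)=1/\pi_g$, which forces $\pi_b\le\pi_a$.

If $r_b<r_a$, letting $z\to-\infty$ shows that $s_b(w)/s_a(w)\to\infty$ as $w\to1$. Then $1-H_b(t)>1-H_a(t)$ for $t<1$ close to $1$, a contradiction.

*The lower bound.* Put $\kappa=r/\sqrt{2-r^2}<1$. A Gaussian integral gives $\mathbb E[W\mid V=v]=\Phi(-\kappa v)$. Given $V>c$, the variable $\Phi(-V)$ is uniform on $(0,\pi)$. With $\mu(y)=\Phi(\kappa\Phi^{-1}(y))$, it follows that
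$$\int_0^1t(\rho;\pi,r)\,d\rho=\mathbb E[W\mid V>c]=\int_0^1\mu(\pi y)\,dy .$$
At $z=\Phi^{-1}(y)$ we have $\mu'(y)=\kappa\,\phi(\kappa z)/\phi(z)\ge\kappa$. Taking $r=r_b$ and using (8),
$$\int_0^1\epsilon(\rho)\,d\rho\ge\int_0^1\big[\mu(\pi_ay)-\mu(\pi_by)\big]\,dy\ge\frac\kappa2\,(\pi_a-\pi_b).\qquad∎$$
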